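# Playing Games with Approximation Algorithms: A Short Proof by Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade, Kalai, and Ligett proved that every α-approximation algorithm for a linear optimization problem yields an online algorithm with α-regret $O(T^{-1/2})$, using $O(T)$ oracle calls per period. We give a short proof of their theorem, with smaller constants in both bounds. The online player draws a forecast of the next weight vector and plays whatever the approximation algorithm returns on that forecast. The analysis applies the one-step inequality of projected gradient descent twice. It needs no approximate projection, no extension of the oracle's domain, and no conversion of infeasible points into feasible ones. The guarantees for every window of $T$ periods and for bandit feedback come from the same calculation.

**Key words.** online linear optimization, approximation algorithms, regret, defensive forecasting

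## 1. Introduction

Hannan [10] showed that a player of a repeated game can do almost as well as her best fixed action, whatever her opponent does. For linear costs, Kalai and Vempala [13] made this efficient, provided that the offline problem can be solved exactly. For problems such as metric TSP and weighted set cover, one usually has only an α-approximation algorithm. The appropriate goal is then an average cost close to α times that of the best fixed decision, and the excess is called *α-regret*. Kakade, Kalai, and Ligett [12], henceforth KKL, proved that any approximation algorithm suffices to make the α-regret vanish. This paper gives a simpler proof of that result.

### 1.1. Previous approaches

KKL simulate Zinkevich's gradient descent [20] on the convex hull of the decisions, scaled by α. The oracle does not allow them to project onto this set, and their proof gets around this in four steps:

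1. It bounds the regret of gradient descent with approximate, possibly infeasible projections (their Lemma 3.3).
2. It extends the oracle to directions that are not legal weight vectors (Lemma 3.5).
3. It computes an approximate projection together with a random feasible decision that dominates it (Lemma 3.6).
4. It bounds the time until this computation stops (Lemma 3.7).

Garber [8] gives a streamlined account for nonnegative weights and saves oracle calls with the ellipsoid method. He keeps the extended oracle and the infeasible projections, as do Garber and Massalha [9]. Hazan, Hu, Li, and Li [11] reach $O(\log T)$ calls per period in fixed dimension, using centers of gravity or log-concave sampling. All of these arguments first find a low-regret sequence of points that cannot be played, and then construct playable mixtures that nearly dominate them.

We use a different idea, which is to forecast the opponent and respond to the forecast. It goes back to Foster and Vohra [7], and versions of it appear in response-based approachability [2], defensive forecasting [16, 17], and unbiased prediction [15]. The closest work is that of Farina and Perdomo [5]. They combine an online learner with a solver for *expected variational inequalities* [6, 19], and obtain low regret from exact best responses to the resulting forecasts. Our algorithm follows their template. Solving such inequalities by gradient steps, as in Lemma 3.4 below, is also known; see [4, Appendix A].

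Our contribution is to observe that this template handles approximate responses, and that it then reduces the KKL theorem to a direct calculation. We also add a correction term, which keeps the forecasts bounded and lets us meet KKL's constants.

### 1.2. Informal statement of results

Let $R$ and $W$ bound the norms of the decisions and of the weight vectors.

**Result 1.1.** *With full information, expected α-regret at most $(\alpha+1)RW/\sqrt T$ is achievable with $\lceil 4(\alpha+1)^2T\rceil$ oracle calls per period. In suitable coordinates, the same algorithm has expected α-regret $O(\alpha n/\sqrt T)$ on every window of $T$ periods, where $n$ is the dimension.*

The main theorem of KKL [12, Theorem 3.2] has $\alpha+2$ in place of $\alpha+1$ in both bounds. Order $T$ calls per period are necessary for a dimension-free guarantee of this kind, even with an exact oracle [18].

**Result 1.2.** *With bandit feedback and a β-barycentric spanner, expected α-regret at most $4.5\,n(\alpha\beta)^{2/3}T^{-1/3}$ is achievable on every window of $T$ periods.*

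The corresponding constant in [12, Theorem 4.2] is 7.

## 2. Formal definitions

We work in the model of [12]. There is a set $\mathcal S$ of decisions, a compact convex set $\mathcal W\subset\mathbb R^n$ of weight vectors, and a map $\Phi:\mathcal S\to\mathbb R^n$ with compact image. Decision $s$ has cost $c(s,w)=\Phi(s)\cdot w\in[0,1]$ under $w\in\mathcal W$. Fix $R,W>0$ such that $\|\Phi(s)\|\le R$ on $\mathcal S$ and $\|w\|\le W$ on $\mathcal W$.

(The statement of [12, Theorem 3.2] mentions the bound $R$ only for outputs of the oracle. Its proof, through Lemmas 3.3 and 3.5 there, assumes the bound on all of $\mathcal S$, as we do. The appendix shows that the theorem would be false if only the outputs were bounded.)

Write $\Pi_J$ for the Euclidean projection onto a closed convex set $J$. Let $\mathcal W_+=\{rw: r\ge0,\ w\in\mathcal W\}$. As in [12], we assume that the projection $\Pi_{\mathcal W_+}$ is available and that the α-approximation algorithm $A$, where $\alpha\ge1$, accepts every vector in $\mathcal W_+$. With the abbreviation $a(v)=\Phi(A(v))$, the approximation guarantee reads

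$$
\big(a(v)-\alpha\Phi(s)\big)\cdot v\le0\qquad\text{for all }v\in\mathcal W_+,\ s\in\mathcal S. \tag{2.1}
$$

An unknown sequence $w_1,w_2,\ldots\in\mathcal W$ is fixed in advance. In period $t$ the player chooses $s_t\in\mathcal S$. She then sees $w_t$ in the *full-information* setting, and only $c(s_t,w_t)$ in the *bandit* setting.

**Definition 2.1.** A *window* is a set $I$ of $T$ consecutive periods. The *α-regret* on $I$ is

$$
\frac1T\sum_{t\in I}c(s_t,w_t)-\alpha\min_{s\in\mathcal S}\frac1T\sum_{t\in I}c(s,w_t).
$$

## 3. Full-information algorithm

In period $t$ the algorithm draws a forecast $v_t$ of the scaled weight vector $\eta w_t$ and plays $A(v_t)$. By (2.1), only the forecast error $\eta w_t-v_t$ can cause α-regret. We control this error with two gradient iterations. One runs within a period and generates the forecast. The other runs across periods and moves a point $z_t$, which stands in for the unknown benchmark $\alpha\Phi(s)$.

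Let $B$ be the ball of radius $\alpha R$ about the origin, and set

$$
\eta=\frac{\alpha R}{W\sqrt T},\qquad N=\lceil4(\alpha+1)^2T\rceil,\qquad\lambda=\frac{\alpha}{N}.
$$

**Algorithm 3.1.** Start with $z_1=0$. In period $t$:

1. Set $p_1=0$. For $i=1,\dots,N$, compute
$$g_i=a(p_i)-z_t-p_i,\qquad p_{i+1}=\Pi_{\mathcal W_+}(p_i+\lambda g_i).$$
2. Draw $v_t$ uniformly from the list $p_1,\dots,p_N$, and play $s_t=A(v_t)$, which step 1 has already computed.
3. Observe $w_t$ and set $z_{t+1}=\Pi_B(z_t+v_t-\eta w_t)$.

**Theorem 3.2.** *For every $T\ge1$ and every sequence $w_1,w_2,\ldots\in\mathcal W$, Algorithm 3.1 satisfies*

$$
\mathrm E\left[\frac1T\sum_{t=1}^Tc(s_t,w_t)\right]-\alpha\min_{s\in\mathcal S}\frac1T\sum_{t=1}^Tc(s,w_t)\le\frac{(\alpha+1)RW}{\sqrt T}.
$$

*On an arbitrary window its expected α-regret is at most $(\frac52\alpha+1)RW/\sqrt T$. It evaluates $A$ and $\Phi$ at most $N\le4(\alpha+2)^2T$ times each per period.*

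The second part of Result 1.1 follows by the change of basis used in [12]. Choose a basis of the span of $\mathcal W$, consisting of vectors in $\mathcal W$, in which every $w\in\mathcal W$ has coordinates in $[-2,2]$. This is a 2-barycentric spanner [1], and it depends only on $\mathcal W$. In the dual basis the coordinates of $\Phi(s)$ are costs, so they lie in $[0,1]$. We may therefore take $R=\sqrt n$ and $W=2\sqrt n$.

### 3.1. One projected step

Our only tool is the inequality behind Zinkevich's analysis [20].

**Lemma 3.3.** *Let $J$ be closed and convex, let $y\in J$, and let $x'=\Pi_J(x+h)$. Then*

$$
2h\cdot(y-x)\le\|x-y\|^2-\|x'-y\|^2+\|h\|^2.
$$

*Proof.* Projection onto $J$ does not increase the distance to $y$, so $\|x'-y\|^2\le\|x+h-y\|^2$. Expand the right side. ∎

### 3.2. The forecast

**Lemma 3.4.** *For every value of $z_t\in B$ and every $w\in\mathcal W$, the draw in step 2 satisfies*

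$$
\mathrm E\big[(a(v_t)-z_t-v_t)\cdot(\eta w-v_t)\big]\le\frac{\alpha R^2}{T}.
$$

*Proof.* We have $\|a(p_i)-z_t\|\le(\alpha+1)R$. Since $0\in\mathcal W_+$ and $\lambda\le1$,

$$
\|p_{i+1}\|\le\|p_i+\lambda g_i\|\le(1-\lambda)\|p_i\|+\lambda(\alpha+1)R.
$$

Hence $\|p_i\|\le(\alpha+1)R$ for all $i$, and $\|g_i\|^2\le4(\alpha+1)^2R^2\le NR^2/T$.

Apply Lemma 3.3 with $J=\mathcal W_+$, $x=p_i$, $h=\lambda g_i$, and $y=\eta w$, and sum over $i$. The distances telescope, and $p_1=0$, so

$$
2\lambda\sum_{i=1}^Ng_i\cdot(\eta w-p_i)\le\eta^2W^2+\frac{\lambda^2N^2R^2}{T}=\frac{2\alpha^2R^2}{T}.
$$

Divide by $2\lambda N=2\alpha$. ∎

### 3.3. Analysis

*Proof of Theorem 3.2.* Fix a window, let $s$ be a best decision for it, and put $u=\alpha\Phi(s)\in B$. Let $d_t=\eta w_t-v_t$ be the forecast error. By (2.1) at $v=v_t$,

$$
\begin{aligned}
\eta\big(c(A(v_t),w_t)-\alpha c(s,w_t)\big)&=(a(v_t)-u)\cdot\eta w_t\\
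&\le(a(v_t)-u)\cdot d_t\\
&=(a(v_t)-z_t-v_t)\cdot d_t+(z_t+v_t-u)\cdot d_t.
\end{aligned}\tag{3.1}
$$

By Lemma 3.4, the first term has expectation at most $\alpha R^2/T$. For the second, apply Lemma 3.3 with $J=B$, $x=z_t$, $h=-d_t$, and $y=u$, and add $2v_t\cdot d_t$ to both sides. Since $\|d_t\|^2+2v_t\cdot d_t\le\|d_t+v_t\|^2=\eta^2\|w_t\|^2$, we get

$$
2(z_t+v_t-u)\cdot d_t\le\|z_t-u\|^2-\|z_{t+1}-u\|^2+\eta^2\|w_t\|^2. \tag{3.2}
$$

Take expectations and sum over the window, using $T\eta^2W^2=\alpha^2R^2$. If the window begins in period $t_0$, the result is

$$
2\eta T\cdot\mathrm E[\alpha\text{-regret}]\le2\alpha R^2+\mathrm E\|z_{t_0}-u\|^2+\alpha^2R^2.
$$

The middle term is at most $\alpha^2R^2$ when $t_0=1$, and at most $4\alpha^2R^2$ in general. Dividing by $2\eta T=2\alpha R\sqrt T/W$ gives both regret bounds. The only evaluations of $A$ and $\Phi$ are the $N$ in step 1. ∎

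When $\mathcal W_+=\mathbb R^n$, the points $z_t+p_i$ obey the same Frank–Wolfe-type recursion as KKL's projection routine. The saving comes from what we ask of the recursion. It does not have to reach an approximate projection, or any other particular point, because we use only an average over its steps.

## 4. Bandit algorithm

Algorithm 3.1 uses $w_t$ only in step 3, and there an unbiased estimate is enough. We obtain one by the usual exploration scheme [1, 3, 12, 14].

As in [12], we are given a *β-barycentric spanner*, with $\beta\ge1$. This is a list of decisions $e_1,\dots,e_n$ whose images under $\Phi$ form a basis in which every $\Phi(s)$ has coordinates in $[-\beta,\beta]$. Take this to be the standard basis, and express weight vectors in the dual basis. Then we may use $R=\beta\sqrt n$, and the $j$th coordinate of $w\in\mathcal W$ is $c(e_j,w)\in[0,1]$.

Put $\gamma=n(\alpha\beta)^{2/3}T^{-1/3}$. We assume $\gamma\le1$, since otherwise every algorithm meets the bound below.

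**Algorithm 4.1.** Run Algorithm 3.1 with $R=\beta\sqrt n$ and $W=n/\sqrt\gamma$. After drawing $v_t$, make the following independent choice.

- With probability $1-\gamma$, play $A(v_t)$ and set $\hat w_t=0$.
- With probability $\gamma$, play $e_j$ for a uniformly random $j$ and set $\hat w_t=(n/\gamma)\,c(e_j,w_t)\,\Phi(e_j)$.

In step 3, use $\hat w_t$ in place of $w_t$.

**Theorem 4.2.** *On every window, Algorithm 4.1 has expected α-regret at most $4.5\,n(\alpha\beta)^{2/3}T^{-1/3}$.*

*Proof.* Conditionally on $z_t$ and $v_t$, we have $\mathrm E\hat w_t=w_t$ and $\mathrm E\|\hat w_t\|^2\le n^2/\gamma=W^2$. Also $\|w\|\le\sqrt n\le W$ on $\mathcal W$, so Lemma 3.4 and (3.1) hold unchanged.

The last term of (3.1) has the same expectation when $d_t$ is replaced by $\hat d_t=\eta\hat w_t-v_t$, and (3.2) holds with $\hat d_t,\hat w_t$ in place of $d_t,w_t$. Summing as before, the decisions $A(v_t)$ have expected α-regret at most

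$$
\frac{(\frac52\alpha+1)RW}{\sqrt T}\le\frac{3.5\,\alpha\beta n^{3/2}}{\sqrt{\gamma T}}=3.5\,\gamma.
$$

Exploration adds at most $\gamma$ to the expected cost of each period. ∎

## 5. Conclusions and open problems

The KKL theorem follows from two telescoping sums and a single use of the approximation guarantee. That guarantee is needed only in expectation. The proof therefore also covers randomized oracles whose expected cost is within a factor α of optimal, provided that step 2 plays the answer received in step 1.

The argument does not improve the order of the number of oracle calls. We do not know whether a constant number of calls per period can give α-regret $\mathrm{poly}(n,\alpha)/\sqrt T$ for every approximation algorithm.

## Appendix. Example where bounding only the oracle's outputs fails

This appendix justifies the meaning given to $R$ in section 2. It is not used in the proofs above. It hides a random secret from the algorithm, as do the lower bounds in [12, section 4.1] and [18].

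**Proposition A.1.** *Let $T=k^2$ with $k\ge4$ an integer. Consider an online algorithm that has access only to the decisions returned by $A$, and that makes at most $Q$ calls in $T$ periods, whatever the dimension. There is an instance with $\alpha=2$, and with $\|\Phi(A(w))\|\le\sqrt3$ and $\|w\|\le2$ for all $w\in\mathcal W$, on which its expected α-regret is at least $\frac12T^{-1/4}$.*

*Proof.* Put $\varepsilon=T^{-1/4}\le\frac12$ and $m=2QT$. Take orthonormal vectors $f_0,\dots,f_k$, $y_1,\dots,y_T$, and $h_{t,i}$ for $t\in[T]$, $i\in[m]$. Let $\mathcal W$ be the simplex with the linearly independent vertices

$$
x_{t,i}=f_0+f_{\lceil t/k\rceil}+y_t+h_{t,i},
$$

each of norm 2. We call $x_{t,1},\dots,x_{t,m}$ *group $t$*. Choose $i_1,\dots,i_T\in[m]$ independently and uniformly, and set $w_t=x_{t,i_t}$.

*The decisions.* These are $b_0,\dots,b_T$ and $s^*$. With $q=\lfloor j/k\rfloor$, set

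$$
\Phi(b_j)=f_0-\varepsilon\Big(\sum_{r=1}^qf_r+\sum_{t=qk+1}^jy_t\Big).
$$

Then $\|\Phi(b_j)\|^2\le1+2k\varepsilon^2=3$. The decision $b_j$ costs $1-\varepsilon$ on the groups $t\le j$ and $1$ on the others. Choose $\Phi(s^*)$ in the span of the $h_{t,i}$ so that $s^*$ costs $(1-\varepsilon)/2$ on each $w_t$ and $1$ on every other vertex.

*The oracle.* Say that a query $v=\sum v_{t,i}x_{t,i}$ *hits* $t$ if $v_{t,i_t}>\frac12\sum_iv_{t,i}$. Let $A(v)=b_j$, where $j$ is the largest index hit, or $j=0$ if there is none.

This is a 2-approximation. Every $b_{j'}$ has costs in $[\frac12,1]$ on $\mathcal W$, so only $s^*$ needs checking, and we check it group by group. On a group $t\le j$, twice the cost of $s^*$ is at least $1-\varepsilon$ at every vertex. On a group $t>j$, at least half of the query's mass lies on vertices where $s^*$ costs 1. In both cases $b_j$ costs at most twice as much as $s^*$.

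*The regret.* Consider a modified run, cut off after $Q$ calls, in which the oracle ignores hits at $t$ until $w_t$ has been revealed. In this run, a query made before $w_t$ is revealed is independent of $i_t$. At most one vertex carries a strict majority of the query's mass in group $t$, so the query hits $t$ with probability at most $1/m$. Hence, with probability at least $1-QT/m=\frac12$, no hit is ever ignored and the modified run equals the true run.

On that event $s_t\in\{b_0,\dots,b_{t-1}\}$ for every $t$, so the algorithm pays 1 in every period. In every run it pays at least $1-\varepsilon$ per period, which is twice the cost of $s^*$. Its expected 2-regret is therefore at least $\varepsilon/2$, and the same holds for some fixed choice of $i_1,\dots,i_T$. ∎
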